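# Chvátal rank of integer programs with bimodular matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a polyhedron $\{x\in\mathbb R^n: Ax\le b\}$ with bimodular $A$ and integral $b$ has Chvátal rank $O(n^2)$. The same argument gives the bound $O(n^2)$ for every rational polytope in $[0,1]^n$. This removes the logarithm from the bound of Eisenbrand and Schulz and matches the lower bound of Rothvoß and Sanità. We also show that the order $n^2$ is attained by a bimodular system with $O(n)$ inequalities, namely the edge relaxation of the stable set problem in a suitable bipartite graph with three added edges.

*Key words:* bimodular matrix; integer hull; Chvátal rank; 0/1 polytope; stable set.

An integral matrix with $n$ columns is *bimodular* if it has rank $n$ and all its $n\times n$ minors belong to $\{0,\pm1,\pm2\}$. All polyhedra are rational. For a polyhedron $P\subseteq\mathbb R^n$ put $P_Z=\operatorname{conv}(P\cap\mathbb Z^n)$. If $c\in\mathbb Z^n$ and $cx\le\beta$ holds on $P$, then $cx\le\lfloor\beta\rfloor$ is called a *cut*. Let $P'$ be the set of points of $P$ that satisfy all cuts. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The *rank* of $P$ is the least $t$ with $P^{(t)}=P_Z$. Recall that $P'$ is defined by finitely many cuts, and that $F^{(t)}=P^{(t)}\cap F$ for every face $F$ of $P$ ([2], Section 23.1). A minimum over the empty set is $+\infty$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

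Let $M=\{x:Ax\le b\}$, where $A$ is bimodular and $b$ is integral. Veselov and Chirkov [1] described the vertices of $M_Z$, and Artmann, Weismantel and Zenklusen [3] used this description to optimize over $M_Z$ in polynomial time. The inequalities of $M_Z$ are less well understood, and small extended formulations do not always exist [4]. We ask how many rounds of cuts are needed to obtain them. The general bound in terms of minors [5] is exponential in $n$.

For polytopes in $[0,1]^n$, the rank is $O(n^3\log n)$ by [6] and $O(n^2\log n)$ by [7]. Rothvoß and Sanità [8] reached rank $\Omega(n^2)$ with the convex hull of one point and a knapsack polytope with exponentially large coefficients. For the edge relaxation of the stable set problem, the best lower bound known to us is linear [9]. We show that the maximum rank has order $n^2$ in all three settings.

The upper bounds use the scheme of Eisenbrand and Schulz [7], which is an induction over faces and over smaller copies of the objective vector. They pay $O(n)$ rounds for each of $O(n\log n)$ scales. The next lemma, a variant of Dirichlet's pigeonhole argument, shows that the rounding errors at *all* scales can be made to add up to $O(n^2)$.

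**Lemma 1** *Let $w\in\mathbb R^n$. For $j\ge1$, let $\mu_j$ be the minimum of the $\ell_1$-distance from $tw$ to $\mathbb Z^n$ over $t\in J_j=[\frac67\,8^{-j},\frac87\,8^{-j}]$. Then $\sum_{j\ge1}\mu_j\le\frac32n^2$.*

**Proof.** Let $s\ge1$ be an integer. Suppose that a set $S$ of $ns+1$ indices satisfies $\mu_j\ge n2^{-s}$ for all $j\in S$. Divide $[0,1)^n$ into $2^{ns}$ half-open cubes with side $2^{-s}$. Among the $2^{ns+1}$ points
$$\Big(\sum_{j\in U}8^{-j}\Big)w \pmod{\mathbb Z^n},\qquad U\subseteq S,$$
two lie in the same cube. Let $j$ be the least index that belongs to exactly one of the two subsets. The absolute difference $t$ of the two multipliers lies in $J_j$, and the distance from $tw$ to $\mathbb Z^n$ is less than $n2^{-s}$. This contradicts $j\in S$.

Thus at most $ns$ of the numbers $\mu_j$ are as large as $n2^{-s}$. Also $\mu_j\le n/2$ for every $j$. Summing in decreasing order, in groups of $n$, we get
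$$\sum_j\mu_j\le \frac{n^2}2+\sum_{s\ge1}n^22^{-s}=\frac32n^2.\qquad\square$$

**Lemma 2** *Let $v\ge0$ be at $\ell_1$-distance $\mu$ from $\mathbb Z^n$. Then $v$ is a convex combination of nonnegative integral vectors, each within $\ell_1$-distance $2\mu+1$ of $v$.*

**Proof.** Let $p$ be a nearest integral vector. The vector with coordinates $|v_i-p_i|$ belongs to the integral polytope $\{\xi\in[0,1]^n:\sum_i\xi_i\le\lceil\mu\rceil\}$. Write it as a convex combination of vertices $\xi$. The vectors with coordinates $p_i+\operatorname{sign}(v_i-p_i)\xi_i$ have the required properties. $\square$

We treat the cube and the bimodular case together. Let $P\subseteq\mathbb R^n$ be a polyhedron, and let $y:\mathbb R^n\to\mathbb R^n$ be an affine map with integral coefficients and constant terms such that $y\ge0$ on $P$. Call the pair $(P,y)$ *admissible* if there are families $\mathcal F_0,\dots,\mathcal F_n$ of faces of $P$, one of which contains $P$, such that every $F\in\mathcal F_d$ has the following properties (with $\mathcal F_{-1}=\emptyset$):

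(a) if $F_Z\ne\emptyset$ and $w\ge0$, then the minimum of $wy$ over $F\cap\mathbb Z^n$ is attained at a point with $y\in\{0,1\}^n$;

(b) there is a set $\partial F\subseteq\mathcal F_{d-1}$ of faces of $F$ such that $Q'=\emptyset$ for every polyhedron $Q\subseteq F$ that meets neither $F_Z$ nor any member of $\partial F$.

Put $\rho(F,w)=\min\{wy(x):x\in F\cap\mathbb Z^n\}$. Following [7], say that $w$ is *saturated on $F$ at time $t$* if the minimum of $wy$ over $F^{(t)}$ equals $\rho(F,w)$. It then remains saturated at all later times.

**Theorem 3** *If $(P,y)$ is admissible, then every nonnegative $w\in\mathbb Z^n$ is saturated on $P$ at time $O(n^2+\log(1+\|w\|_1))$.*

**Proof.** Suppose first that $F\in\mathcal F_d$ has no integer point. Then $F^{(d+1)}=\emptyset$. Indeed, by induction on $d$ the set $F^{(d)}$ meets no member of $\partial F$, so (b) applies to it. Hence from time $n+1$ on, every vector is saturated on such faces.

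Next we note how a gap is closed, as in [7].

($*$) *Let $F\in\mathcal F_d$, $F_Z\neq\emptyset$, and let $v\ge0$ be integral. Suppose that $v$ is saturated on all members of $\partial F$ at time $t$, and that $vy\ge\rho(F,v)-\gamma$ on $F^{(t)}$, where $\gamma\ge0$. Then $v$ is saturated on $F$ at time $t+2\lfloor\gamma\rfloor+1$.*

One round replaces $\gamma$ by $\lfloor\gamma\rfloor$. Now let $vy\ge\beta$ hold on $F^{(s)}$, where $s\ge t$ and $\beta<\rho(F,v)$ is an integer. The face $Q=\{x\in F^{(s)}:vy(x)=\beta\}$ meets neither $F_Z$ nor any member of $\partial F$. By (b), $F^{(s+1)}\cap Q=Q'=\emptyset$. So the minimum of $vy$ over $F^{(s+1)}$ exceeds $\beta$, and $vy\ge\beta+1$ on $F^{(s+2)}$. This proves ($*$).

We now choose the scales. Let $t_j\in J_j$ attain $\mu_j$ in Lemma 1. Put $t_0=1$ and $\lambda_j=t_{j-1}/t_j$, so that $6\le\lambda_j\le11$. Let $T$ be the least index with $t_T\|w\|_1\le1$. Then $T=O(\log(1+\|w\|_1))$. Define
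$$\nu_0=0,\qquad \nu_j=\tfrac12\nu_{j-1}+2\mu_j+1,\qquad W_j=\{v\in\mathbb Z^n: v\ge0,\ \|v-t_jw\|_1\le\nu_j\}.$$
Then $W_0=\{w\}$. From $\mu_j\le n/2$ and Lemma 1 we obtain
$$\nu_j\le2n+2,\qquad \sum_{j=1}^T\nu_j\le6n^2+2T.\tag{1}$$

Let $v\in W_{j-1}$. The vector $v/\lambda_j$ is within distance $\nu_{j-1}/6$ of $t_jw$, and so within distance $\nu_{j-1}/6+\mu_j$ of $\mathbb Z^n$. By Lemma 2 it is a convex combination of nonnegative integral vectors $v^k$ with
$$\|v^k-v/\lambda_j\|_1\le\tfrac13\nu_{j-1}+2\mu_j+1\le\nu_j.$$
The triangle inequality gives $v^k\in W_j$.

Let $F\in\mathcal F_d$ contain an integer point. Evaluating $vy$ at the minimizer for $v^k$ given by (a), we get $\rho(F,v)\le\lambda_j(\rho(F,v^k)+\nu_j)$. Consequently, if all vectors of $W_j$ are saturated on $F$ at time $t$, then on $F^{(t)}$ we have
$$vy\ \ge\ \lambda_j\min_k\rho(F,v^k)\ \ge\ \rho(F,v)-11\nu_j\qquad(v\in W_{j-1}).\tag{2}$$
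For $v\in W_T$, property (a) gives $\rho(F,v)\le\|v\|_1\le\nu_T+1$. So on $F$ itself,
$$vy\ \ge\ 0\ \ge\ \rho(F,v)-\nu_T-1\qquad(v\in W_T).\tag{3}$$

Put $\gamma_j=11\nu_{j+1}$ for $j<T$ and $\gamma_T=\nu_T+1$. Let $\kappa_j=2\lfloor\gamma_j\rfloor+1$, $\kappa=\max_j\kappa_j$, and
$$\tau(d,j)=n+1+d\kappa+\sum_{i=j}^T\kappa_i.$$
We claim that every vector of $W_j$ is saturated on every $F\in\mathcal F_d$ at time $\tau(d,j)$. Use induction upwards on $d$ and downwards on $j$, and assume $F_Z\ne\emptyset$. Consider the time $\tau(d,j)-\kappa_j$. It is at least $\tau(d-1,j)$, so the vectors of $W_j$ are saturated on the members of $\partial F$. For $j<T$ it equals $\tau(d,j+1)$, so (2) bounds their gap on $F$ by $\gamma_j$. For $j=T$ the same follows from (3). Now ($*$) proves the claim.

By (1), $\tau(n,0)=O(n^2+T)$. $\square$

We need one standard estimate. Suppose that a nonempty polyhedron in $\mathbb R^n$ is the sum of a convex hull of 0/1 vectors and a cone generated by 0/1 vectors. Then it is defined by inequalities whose normals are integral and have entries of absolute value at most $n!$. Indeed, each normal can be chosen as the cofactor vector of $n-1$ vectors with entries $0,\pm1$.

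**Theorem 4** *Every rational polytope $P\subseteq[0,1]^n$ has rank $O(n^2)$.*

**Proof.** Let $\mathcal F_d$ consist of the faces of $P$ obtained by fixing each of $x_{d+1},\dots,x_n$ to $0$ or $1$. For $d\ge1$, let $\partial F$ consist of $F\cap\{x_d=0\}$ and $F\cap\{x_d=1\}$. If $Q\subseteq F$ meets neither of them, then $x_d\ge1$ and $x_d\le0$ are cuts for $Q$, so $Q'=\emptyset$. For $d=0$ we have $F=F_Z$. Thus (b) holds. Property (a) holds whenever each $y_i$ is $x_i$ or $1-x_i$.

If $P_Z=\emptyset$, apply Theorem 3 with $w=0$. Otherwise $P_Z$ is defined by inequalities $cx\ge\beta$ with integral $c$ and $|c_i|\le n!$. For each of them take $w_i=|c_i|$, with $y_i=x_i$ if $c_i\ge0$ and $y_i=1-x_i$ if $c_i<0$. By Theorem 3 the inequality holds after $O(n^2)$ rounds. $\square$

A bimodular polyhedron need not lie in a unit cube, and it may be unbounded. We reduce it to cones by the main structural result of [1]. For a vertex $u$ of $M$, let $I(u)$ be the set of rows that are tight at $u$, and let $N(u)=\{x:A_ix\le b_i,\ i\in I(u)\}$. Theorem 2 of [1], together with formulas (3) and (4) in its proof, gives the following.

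(VC) *If $u\notin\mathbb Z^n$, then every vertex $z$ of $N(u)_Z$ belongs to $M$ and satisfies $b_i-A_iz\in\{0,1\}$ for all $i\in I(u)$.*

**Theorem 5** *If $A$ is bimodular and $b$ is integral, then $M$ has rank $O(n^2)$.*

**Proof.** We first bound the rank of $N=N(u)$. If $u$ is integral, then $N=N_Z$. So let $u\notin\mathbb Z^n$. Every basis $B\subseteq I(u)$ then has determinant $\pm2$, and hence $A_{I(u)}A_B^{-1}$ is totally unimodular. Put $y^B=b_B-A_Bx$.

We check that $(N,y^B)$ is admissible. Let $\mathcal F_d$ be the set of $d$-dimensional faces of $N$. Let $\partial F$ be the set of facets of $F$ when $d\ge1$, and let it be empty when $d=0$. Since $F_Z$ is a face of $N_Z$, property (a) follows from (VC). For (b) there are two cases.

Suppose that $F_Z=\emptyset$. Then the affine hull of $F$ has no integer point, because adding a large integral vector from the relative interior of $F-u$ would move such a point into $F$. Hence $F$ lies in a hyperplane $cx=\beta$ with $c$ integral and $\beta\notin\mathbb Z$ ([2], Corollary 4.1a). Thus $F'=\emptyset$.

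Suppose that $F_Z\ne\emptyset$, and let $z$ be a vertex of $F_Z$. Let $Q$ be as in (b). If the slack $b_i-A_ix$ of a row $i\in I(u)$ does not vanish identically on $F$, then it is positive on $Q$, and so it is at least $1$ on $Q'$. By (VC), $x-z$ belongs to the recession cone of $F$ for every $x\in Q'$. This is also the recession cone of $F_Z$. Therefore $Q'\subseteq Q\cap F_Z=\emptyset$.

If $N_Z=\emptyset$, the first case shows that $N'=\emptyset$. Otherwise fix a basis $B_0\subseteq I(u)$. In the coordinates $y^{B_0}$, the vertices of $N_Z$ are 0/1 vectors by (VC), and its extreme rays are generated by 0/1 vectors by total unimodularity. So $N_Z$ is defined by inequalities $cy^{B_0}\ge\beta$ with integral $c$ and $|c_i|\le n!$. Each such left-hand side is bounded below on $N$. By linear programming duality it equals $wy^B$ for some basis $B\subseteq I(u)$ and some $w\ge0$. The vector $w=cA_{B_0}A_B^{-1}$ is integral, and $\|w\|_1\le n^2\,n!$. By Theorem 3, $N$ has rank $O(n^2)$.

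We return to $M$, which we may assume nonempty. If $M_Z=\emptyset$, then (VC) gives $N(u)_Z=\emptyset$ for any vertex $u$, so $M'\subseteq N(u)'=\emptyset$. Otherwise let $cx\le\beta$ be valid for $M_Z$. Then $cx$ attains its maximum over $M$ at a vertex $u$. Its maximum over $N(u)_Z$ is attained at a vertex of $N(u)_Z$, and that vertex belongs to $M_Z$. So $cx\le\beta$ is valid for $N(u)_Z$. Since $M^{(t)}\subseteq N(u)^{(t)}$, it holds on $M^{(t)}$ after $O(n^2)$ rounds. $\square$

We turn to the lower bound. For a graph $G$ on the vertex set $V$, the *edge relaxation* is
$$P(G)=\{x\in[0,1]^V:\ x_v+x_{v'}\le1\text{ for every edge }vv'\}.$$
Its integer points are the incidence vectors of stable sets. If $G$ has no two vertex-disjoint odd cycles, then the matrix of this system is bimodular [10].

Our graph encodes a sparse system of linear equations. Fix a large integer $m$ and a string $a\in\{0,1\}^m$. The variables are $p_i,\bar p_i$ $(1\le i\le2m)$ and $q_j$ $(1\le j\le m)$, with $p_{2m+1}=p_1$. Every equation has a *kind* $1$, $2$ or $3$:
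$$\begin{array}{lll}
p_i+\bar p_i=p_{i+1} & (i\text{ odd}), & \text{kind }1,\\
p_i+\bar p_i=p_{i+1}+a_jq_j & (i=2j), & \text{kind }2,\\
p_i=\bar p_i & (\text{all } i), & \text{kind }3,\\
q_j=q_{j+1} & (j<m), & \text{kind }1\text{ for odd }j,\ \text{kind }3\text{ for even }j.
\end{array}\tag{4}$$
A term with $a_j=0$ is omitted. No variable occurs in two equations of the same kind. Put $d_{2j}=a_j$ and $d_i=0$ for odd $i$, and extend $d$ with period $2m$. Then (4) has the solution
$$q_j=1,\qquad p_i=\bar p_i=\sum_{l\ge0}2^{-l-1}d_{i+l}\in[0,1].\tag{5}$$

Let $L$ be the set of all variables and equations. Let $R$ consist of three vertices $v^1,v^2,v^3$ for each variable $v$ and one vertex $e^*$ for each equation $e$. Read kinds modulo $3$. For a variable $v$ and every $k$, put $R(v,k)=\{v^k\}$. For an equation $e$ of kind $k$, put
$$\begin{aligned}
R(e,k)&=\{e^*\},\\
R(e,k+1)&=\{v^k: v\text{ is on the left side of }e\},\\
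R(e,k+2)&=\{v^k: v\text{ is on the right side of }e\}.
\end{aligned}$$
For fixed $k$, the sets $R(\ell,k)$ with $\ell\in L$ are pairwise disjoint. Denote their union by $R_k$.

The graph $G_a$ has the $30m+1$ vertices $L\cup R\cup\{g_1,g_2,g_3\}$ and the following edges:

- each $\ell\in L$ is joined to all of $R(\ell,1)\cup R(\ell,2)\cup R(\ell,3)$;
- each $g_k$ is joined to all of $R\setminus R_k$;
- the vertices $g_1,g_2,g_3$ form a triangle.

There are $O(m)$ edges, and deleting the three edges of the triangle leaves a bipartite graph. Every odd cycle therefore contains two of the $g_k$, so any two odd cycles meet.

Fix $k$. Give *level* $1$ to the equations of kind $k$, level $2$ to the variables, and level $3$ to the other equations. If $\ell$ is adjacent to a vertex of $R(\ell',k)$ and $\ell\ne\ell'$, then $\ell$ has a lower level than $\ell'$. Indeed, a vertex $e^*$ has only one neighbour in $L$. A vertex $v^{k'}$ is adjacent in $L$ only to $v$ and to at most one equation, which has kind $k'$. If $k'=k$, then $\ell'=v$ and $\ell$ has level $1$. If $k'\ne k$, then $\ell=v$ and $\ell'$ has level $3$.

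For $0\le h\le3$, let $U_{k,h}$ be the set of elements of $L$ of level greater than $h$. It follows that
$$S(k,U)=\{g_k\}\cup U\cup\bigcup_{\ell\in L\setminus U}R(\ell,k)$$
is stable whenever $U_{k,h}\subseteq U\subseteq U_{k,h-1}$ for some $h\in\{1,2,3\}$.

Let $x^0$ be the average of the incidence vectors of the twelve sets $S_{k,h}=S(k,U_{k,h})$. Let $x^1\in P(G_a)$ have the value $1/3$ at each $g_k$ and $1/2$ elsewhere. Note that $x^0$ also has the value $1/3$ at each $g_k$. For a vector $c$ of vertex weights, let $\alpha(c)$ be the maximum weight of a stable set, and put
$$\gamma(c)=\alpha(c)-cx^0,\qquad D(c)=c(x^1-x^0),\qquad \delta(\ell,k)=c(\ell)-c(R(\ell,k)).$$

**Lemma 6** *For every $c$ we have $\sum_{\ell,k}|\delta(\ell,k)|\le24\gamma(c)$.*

**Proof.** Fix $k$ and $h\in\{1,2,3\}$. Let $U$ consist of $U_{k,h}$ and the elements $\ell$ of level $h$ with $\delta(\ell,k)>0$. Then
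$$\sum_{\ell\text{ of level }h}|\delta(\ell,k)|=2c(S(k,U))-c(S_{k,h})-c(S_{k,h-1})\le2\alpha(c)-c(S_{k,h})-c(S_{k,h-1}).$$
Sum over $k$ and $h$. Each of the twelve nonnegative numbers $\alpha(c)-c(S_{k,h})$ occurs at most twice, and their average is $\gamma(c)$. $\square$

Define weights $w\ge0$ as follows. A variable $v$ and its three copies get the value of $v$ in (5). An equation $e$ and the vertex $e^*$ get the common value of the two sides of $e$. The vertices $g_k$ get weight $0$. All $\delta(\ell,k)$ vanish for $w$, so $wx^0=w(L)$. Hence $D(w)=(w(R)-w(L))/2$, which is the sum of the values of all variables in (5). In particular,
$$m\le D(w)\le5m.\tag{6}$$

The next lemma says that, for most strings $a$, no short integral vector imitates $w$.

**Lemma 7** *For all but at most $5\cdot2^{3m/8}$ strings $a$, every integral $c$ with $D(c)>0$ satisfies at least one of the inequalities*
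$$D(c)\ge2^{m/8},\qquad \gamma(c)\ge\frac m{2400},\qquad \gamma(c)\ge\frac{D(c)}{10^4m}.\tag{7}$$

**Proof.** Suppose that an integral $c$ with $D(c)>0$ violates all three. Put $E=\sum_{\ell,k}|\delta(\ell,k)|$. By Lemma 6, $E\le24\gamma(c)<m/100$.

Substitute the numbers $c(v)$ for the variables in (4), and let $r_e$ be the left side of $e$ minus its right side. If $e$ has kind $k$, then
$$|r_e|\le|\delta(e,k+1)|+|\delta(e,k+2)|+\sum_{v\text{ in }e}|\delta(v,k)|.$$
No term on the right is used for two equations, so $\|r\|_1\le E$. Adding the two equations that contain $\bar p_i$ gives
$$2c(p_i)=c(p_{i+1})+d_i\,c(q_{\lceil i/2\rceil})+\sigma_i,\tag{8}$$
where $\sigma_i$ is the sum of their residuals and $|\sigma_i|\le E$.

Put $q=c(q_1)$ and $\eta=c-qw$. The last line of (4) gives $|\eta(q_j)|\le E$. From (8) we get $2\max_i|\eta(p_i)|\le\max_i|\eta(p_i)|+2E$, so $|\eta(p_i)|\le2E$. In turn, $|\eta|$ is at most $3E$ at the vertices $\bar p_i$, at most $4E$ at the copies $v^k$, at most $9E$ at the equations, and at most $10E$ at the vertices $e^*$. The vector $x^1-x^0$ vanishes at the $g_k$, and its other entries have absolute value at most $1/2$. Therefore
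$$|D(c)-qD(w)|\le150mE\le3600m\gamma(c)\le0.36\,D(c).$$
Together with (6), this gives
$$0<q\le D(c)<2^{m/8},\qquad q\ge\frac{0.64\,D(c)}{5m}\ge1280\gamma(c)\ge3E.$$
Hence $|c(p_1)|\le2q$, and $\frac23q\le c(q_j)\le\frac43q$ for all $j$.

We claim that the triple $(q,c(p_1),r)$ determines $a$. It determines all the $c(q_j)$ and all the $\sigma_i$. Multiplying (8) by $2^{2m-i}$ and summing, we obtain
$$\sum_{j=1}^m a_j\,4^{m-j}c(q_j)=(4^m-1)\,c(p_1)-\sum_{i=1}^{2m}2^{2m-i}\sigma_i.$$
Each number $4^{m-j}c(q_j)$ exceeds the sum of all the later ones, so this equation has at most one 0/1 solution $a$.

There are at most $2^{m/8}$ choices for $q$ and at most $5\cdot2^{m/8}$ choices for $c(p_1)$. With $s=\lfloor m/100\rfloor$, the number of vectors $r\in\mathbb Z^{5m-1}$ with $\|r\|_1\le s$ is at most
$$\binom{10m+s}{s}\le(1001\,\mathrm e)^{m/100}\le2^{m/8}.$$
Multiplying the three counts proves the lemma. $\square$

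It remains to follow a point along a segment while the cuts are added. This method goes back to [9]. The idea of slowing the point down through poor integral approximation is due to Rothvoß and Sanità [8].

**Theorem 8** *If $m$ is sufficiently large, then for all but at most $5\cdot2^{3m/8}$ of the $2^m$ strings $a$, the rank of $P(G_a)$ exceeds $m^2/76800$.*

**Proof.** Take $a$ as in Lemma 7. Put $P=P(G_a)$ and $x(\varepsilon)=x^0+\varepsilon(x^1-x^0)$.

We have $x(\varepsilon)\notin P_Z$ for $\varepsilon>0$. Indeed, its coordinates at $g_1,g_2,g_3$ add up to $1$. So if it were a convex combination of stable sets, each of them would contain some $g_k$. Such a set lies in $\{g_k\}\cup L\cup R_k$, and it collects weight at most $w(\ell)$ from each star $\{\ell\}\cup R(\ell,k)$. Its $w$-weight is thus at most $w(L)$, whereas $wx(\varepsilon)=w(L)+\varepsilon D(w)>w(L)$.

Let $\varepsilon_t$ be the largest $\varepsilon\in[0,1]$ with $x(\varepsilon)\in P^{(t)}$. Then $\varepsilon_0=1$. Suppose that $\varepsilon_{t+1}<\varepsilon_t$. Then some cut $cx\le\lfloor\max_{P^{(t)}}cx\rfloor$ with $D(c)>0$ is tight at $x(\varepsilon_{t+1})$. Its right-hand side is at least $\alpha(c)$ and greater than $cx(\varepsilon_t)-1$. Hence
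$$\varepsilon_{t+1}D(c)\ge\gamma(c),\qquad(\varepsilon_t-\varepsilon_{t+1})D(c)<1.$$
Put $\theta=2400/m$ and $\varepsilon^*=1/(10^4m)$. The three alternatives in (7) give, respectively, the three terms in
$$\varepsilon_{t+1}\ge\min\{\varepsilon_t-2^{-m/8},\ (1-\theta)\varepsilon_t,\ \varepsilon^*\}.\tag{9}$$
This inequality also holds when $\varepsilon_{t+1}=\varepsilon_t$.

Let $z_t=\varepsilon^*(1-\theta)^t$. For large $m$ we have $1-\theta\ge4^{-\theta}$ and $\theta\varepsilon^*\ge2^{-m/16}$. So for $t\le m/(32\theta)=m^2/76800$,
$$\theta z_t\ge2^{-m/16}\,2^{-2\theta t}\ge2^{-m/8}.$$
By (9) and induction, $\varepsilon_t\ge z_t>0$ for all these $t$. Hence $P^{(t)}\ne P_Z$. $\square$

Thus adding three edges to a bipartite graph on $n$ vertices can raise the rank of its edge relaxation from $0$ to $\Omega(n^2)$. The string $a$ is obtained by counting, and we do not exhibit a particular one. Adding isolated vertices does not lower the rank, since the original relaxation is a face of the new one. So Theorems 4, 5 and 8 give the following.

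**Corollary 9** *In each of the following classes, the maximum rank in dimension $n$ is $\Theta(n^2)$: polyhedra with a bimodular matrix and an integral right-hand side; rational polytopes in $[0,1]^n$; edge relaxations of graphs.*
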